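# On Estimating the Worst Case Loss of Label Differential Privacy: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the finite-sample guarantee that Busa-Fekete, Muñoz Medina, Syed and Vassilvitskii use to estimate the worst case privacy loss of label flipping. It says that the largest and smallest nearest neighbor estimates on a sample approximate the extrema of the regression function. The argument behind it controls the estimation error at every sample point. We show that one well-placed sample point per extremum is enough, and that a single pass over the sample finds it. The resulting proof takes a few lines and cites only Hoeffding's inequality. It gives the stated error bound with half the required number of neighbors. We also treat the same authors' tail bound for the expected privacy loss: it is false as printed, and we prove a corrected version.

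## 1 Introduction

Label differential privacy protects the label of each example and leaves its features public. How much it protects depends on the regression function $\eta(x)=\mathbf P(Y=1\mid X=x)$, since features that nearly determine a label give it away however much noise is added. Busa-Fekete et al. [1] quantify this effect. Their worst case privacy loss is governed by the supremum and infimum of $\eta$, and their Theorem 1 says that both can be estimated by the extreme values of the $k$-nearest neighbor estimator on the sample. In this work we give a simpler proof of that theorem.

The proofs in [1] are deferred to a full version, which we have not seen. We therefore compare with the argument of Reeve and Kabán [4], on which the theorem is based. That argument bounds the mass of the random nearest neighbor ball around a fixed point and transfers the bound to balls around sample points. It then deduces a bias bound and a pointwise error bound, applies the latter at all $n$ sample points, and finally moves from a near-maximizer of $\eta$ to its closest sample point.

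This route establishes more than is needed, at a cost. For example, let the features be uniform on $[0,1]$ and keep $k\ge2$ fixed as $n$ grows. On average, a constant fraction of the sample points must look beyond a ball of mass $2k/n$ to find $k$ neighbors. Accordingly, invoking the pointwise bound of [4] at every sample point requires $k\ge 4\log(6n/\delta)+1$, whereas the theorem assumes only $k\ge8\log(2/\delta)$. Nor can we invoke it just at the sample point closest to a maximizer, because selecting that point changes the distribution of the others.

Our idea is to select the *first* sample point that lands near the maximizer, rather than the closest. The later points are then still independent draws. Finding the point and finding its neighbors become one sequence of trials, handled by one Chernoff computation. We need no pointwise error bound, no analysis of the random nearest neighbor radius, and no union bound over neighborhoods.

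The other ingredients are known. The smoothness condition and the balls of prescribed mass are due to Chaudhuri and Dasgupta [2]. The two steps from a near-maximizer to a sample point and on to its neighbors are from [4]. The observation that bias cannot push an estimate above the supremum appears in [5], for a different estimator under a Hölder condition.

## 2 Label privacy in binary classification

Let $(\mathcal X,\rho)$ be a separable metric space, and let $(X_i,Y_i)_{i\in[n]}$ be i.i.d. copies of $(X,Y)\in\mathcal X\times\{0,1\}$. We write $\mu$ for the law of $X$, and put $M=\sup_x\eta(x)$ and $m=\inf_x\eta(x)$. The following assumption is named in [1] and defined in [2, 4].

**Definition 1.** *The function $\eta$ is measure-smooth with parameters $\lambda,C_\lambda>0$ if for all $x,z\in\mathcal X$,*
$$|\eta(x)-\eta(z)|\le C_\lambda\,\mu\big(B(x,\rho(x,z))\big)^\lambda,$$
*where $B(x,r)$ is the open ball of radius $r$ around $x$.*

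Suppose that labels are flipped with probability $\pi\in(0,1/2)$ before release. Let $p_+=\mathbf P(Y=1)\in(0,1)$, $\epsilon=\log\frac{1-\pi}{\pi}$ and $\ell(u)=\log\frac u{1-u}$, with $\ell(u)=-\infty$ for $u\le0$ and $\ell(u)=\infty$ for $u\ge1$. The *instance-based privacy loss* of [1] is the change in the log-odds of the label $y$ after seeing $x$ and the noisy label $\tilde y$. By Bayes' rule it equals
$$\nu(y,\tilde y,x)=\pm\epsilon+(2y-1)\big(\ell(\eta(x))-\ell(p_+)\big),\tag{1}$$
with the plus sign when $\tilde y=y$. The worst case loss therefore satisfies
$$\nu_{\max}\le\epsilon+\max\{\ell(M)-\ell(p_+),\ \ell(p_+)-\ell(m)\}.\tag{2}$$
A data publisher who holds the clean sample can thus bound the loss by estimating $M$ and $m$.

## 3 Worst case privacy loss

Let $S_i\subseteq[n]$ index the $k$ points among $X_1,\dots,X_n$ that are nearest to $X_i$, with ties broken without reference to the labels. Define
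$$\hat\eta_i=\frac1k\sum_{j\in S_i}Y_j,\qquad \hat M=\max_{i\in[n]}\hat\eta_i,\qquad \hat m=\min_{i\in[n]}\hat\eta_i,\qquad b=C_\lambda\Big(\frac{2k}n\Big)^\lambda .$$
The following is Theorem 1 of [1], with the hypothesis $k\ge8\log(2/\delta)$ weakened.

**Theorem 1.** *Let $\eta$ be measure-smooth, let $\delta\in(0,1)$, and let $k\in[n]$ satisfy $k\ge4\log(2/\delta)$. With probability at least $1-\delta$,*
$$\max\big\{|\hat M-M|,\ |\hat m-m|\big\}<\sqrt{\frac{\log(4n/\delta)}{2k}}+2C_\lambda\Big(\frac{2k}n\Big)^\lambda .$$

We first attach a ball to each $x\in\mathcal X$. If $2k\ge n$, let $N(x)=\mathcal X$. Otherwise let $N(x)$ be the closed ball around $x$ of least radius whose mass is at least $2k/n$. This radius exists because the distribution function of $\rho(x,X)$ is right-continuous. By minimality, the open ball of the same radius has mass at most $2k/n$. In both cases Definition 1 gives
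$$|\eta(z)-\eta(x)|\le b\qquad\text{for all }z\in N(x).\tag{3}$$

The next lemma concerns the noiseless averages $\bar\eta_i=\frac1k\sum_{j\in S_i}\eta(X_j)$.

**Lemma 1.** *Fix $x\in\mathcal X$. With probability at least $1-\frac12e^{-k/4}$, some index $i$ satisfies $|\bar\eta_i-\eta(x)|\le2b$.*

*Proof.* If $2k\ge n$, this is immediate from (3). Otherwise read $X_1,\dots,X_n$ in order, and call a point a *hit* if it lands in the current target. The target is $N(x)$ until the first hit $X_i$ occurs, and it is $N(X_i)$ for all later points.

Whatever has happened so far, the next point is a hit with probability at least $2k/n$. Conditioning on one point at a time, the total number $H$ of hits satisfies $\mathbf E[2^{-H}]\le(1-k/n)^n\le e^{-k}$. By Markov's inequality,
$$\mathbf P(H\le k-1)\le2^{k-1}e^{-k}\le\tfrac12e^{-k/4}.$$

If $H\ge k$, the ball $N(X_i)$ contains at least $k$ sample points, counting its center. It therefore contains the $k$ nearest neighbors of $X_i$. Since $X_i\in N(x)$, two applications of (3) give $|\bar\eta_i-\eta(x)|\le2b$. ∎

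*Proof of Theorem 1.* By Lemma 1, for each $x$ the event $\{\max_i\bar\eta_i<\eta(x)-2b\}$ has probability at most $\delta/4$. As $\eta(x)$ increases to $M$ along a sequence, these events increase to $\{\max_i\bar\eta_i<M-2b\}$, which therefore has probability at most $\delta/4$ too. The minimum is symmetric, and every $\bar\eta_i$ lies in $[m,M]$. So with probability at least $1-\delta/2$,
$$M-2b\le\max_i\bar\eta_i\le M\qquad\text{and}\qquad m\le\min_i\bar\eta_i\le m+2b.\tag{4}$$

Hoeffding's inequality [3] says that an average of $k$ independent $[0,1]$-valued variables exceeds its mean by $t>0$ or more with probability at most $e^{-2kt^2}$, and likewise for falling below it. Given the features, $\hat\eta_i$ is such an average, with mean $\bar\eta_i$. Hence
$$\mathbf P(|\hat\eta_i-\bar\eta_i|\ge t)\le2e^{-2kt^2}.\tag{5}$$
Take $t=\sqrt{\log(4n/\delta)/(2k)}$. With probability at least $1-\delta/2$ we have $|\hat\eta_i-\bar\eta_i|<t$ for every $i$. Replacing $\bar\eta_i$ by $\hat\eta_i$ then moves the maximum and the minimum in (4) by less than $t$. ∎

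By (2), certifying privacy requires only an upper bound on $M$ and a lower bound on $m$. In these two directions the proof also removes the $\log n$.

**Corollary 1.** *Under the hypotheses of Theorem 1, put $s=\sqrt{\log(4/\delta)/(2k)}$. With probability at least $1-\delta$, we have $M<\hat M+s+2b$ and $m>\hat m-s-2b$.*

*Proof.* Given the features, fix an index that maximizes $\bar\eta_i$ and one that minimizes it. Apply the one-sided Hoeffding bound at these two indices only. It shows that each of the inequalities $\hat M>\max_i\bar\eta_i-s$ and $\hat m<\min_i\bar\eta_i+s$ fails with probability at most $\delta/4$. Combine them with (4). ∎

## 4 Expected privacy loss

The worst case loss may be infinite, so [1] also considers the loss averaged over the true and noisy labels. With $h(u)=(2u-1)\ell(u)$, averaging (1) given $X=x$ yields
$$\bar\nu(x)=(2\eta(x)-1)\big(\ell(\eta(x))-\ell(p_+)\big)+h(\pi).$$
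The quantity of interest is $J(\tau)=\mathbf P(\bar\nu(X)>\tau)$, the fraction of users whose expected loss exceeds $\tau$.

**Definition 2.** *Thresholds $t_L,t_H\in[0,1]$ are admissible for $\tau$ if $t_L<\eta(x)<t_H$ implies $\bar\nu(x)\le\tau$.*

Given thresholds and a margin $w$, we estimate $J(\tau)$ by
$$\hat J_w(\tau)=\frac1n\sum_{i=1}^n\Big(\mathbb I\{\hat\eta_i+w>t_H\}+\mathbb I\{\hat\eta_i-w<t_L\}\Big).\tag{6}$$
The estimator in [1] has this form. Section 5 shows that both its thresholds and its margin need to be changed. The next lemma supplies one valid choice of thresholds.

**Lemma 2.** *The thresholds $t_L=1/(1+e^\kappa)$ and $t_H=1/(1+e^{-\kappa})$ are admissible for $\tau$ when $\kappa=\tau-h(\pi)-|\ell(p_+)|$.*

*Proof.* If $t_L<\eta(x)<t_H$, then $|\ell(\eta(x))|<\kappa$. Since $|2\eta(x)-1|\le1$, we get $\bar\nu(x)\le\kappa+|\ell(p_+)|+h(\pi)=\tau$. ∎

We can now state a corrected form of Theorem 2 of [1], with the same range of $k$ and the same error terms. The proof is in Appendix A.

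**Theorem 2.** *Let $\eta$ be measure-smooth, let $\delta\in(0,1)$, and let $k\in[n]$ satisfy $k\ge8\log(2/\delta)$. Fix thresholds admissible for $\tau$ and a margin $w\ge\sqrt{\log(4/\delta)/k}+b$. With probability at least $1-\delta$,*
$$J(\tau)\le\hat J_w(\tau)+\sqrt{\frac{\log(6/\delta)}{2n}}+\frac\delta3 .$$

## 5 Examples

We show that neither change in Section 4 can be omitted. The estimator printed in [1] is (6) with
$$w=-2c(n),\qquad c(n)=\sqrt{\frac{2\log(6n/\delta)}k}-b,$$
and with thresholds of the form in Lemma 2 for
$$\kappa=\Big(\frac{\sqrt e+1}{\sqrt e-1}\,(\tau-h(\pi))\Big)^{2/3}+\ell(p_+).$$

Let $X$ be uniform on $\{0,1\}$, with $\eta(0)=0.1$ and $\eta(1)=0.9$. Then $p_+=1/2$, and Definition 1 holds with $\lambda=1$ and $C_\lambda=2$. Take $\tau=h(\pi)+1$ and $\delta=1/2$. Both points have $\bar\nu=h(\pi)+0.8\log9>\tau$, so $J(\tau)=1$.

**The margin.** Let $n=1000$ and $k=12\ge8\log4$. Then $c(n)>1$, so the printed estimator is zero for any thresholds in $[0,1]$. The claimed bound would give $J(\tau)<0.21$. Changing two signs gives the margin $w=2\big(\sqrt{2\log(6n/\delta)/k}+b\big)$, which Theorem 2 covers.

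**The thresholds.** The printed $\kappa$ exceeds $4^{2/3}>\log9$, so $t_L<0.1$ and $t_H>0.9$. Let $k=\lceil\sqrt n\,\rceil$ and $n\to\infty$. The margin then tends to zero under any choice of signs. With probability tending to one, each of the two points occurs at least $k$ times, in which case $\bar\eta_i=\eta(X_i)$ for all $i$. By (5) and a union bound, $\max_i|\hat\eta_i-\eta(X_i)|\to0$ in probability. So the estimator is zero with probability tending to one, and the claimed bound would give $J(\tau)\le1/6+o(1)$.

## References

[1] Róbert Busa-Fekete, Andrés Muñoz Medina, Umar Syed, and Sergei Vassilvitskii. On the pitfalls of label differential privacy. In *LatinX in AI Research at NeurIPS*, 2021.

[2] Kamalika Chaudhuri and Sanjoy Dasgupta. Rates of convergence for nearest neighbor classification. In *Advances in Neural Information Processing Systems 27*, 2014. arXiv:1407.0067.

[3] Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

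[4] Henry W. J. Reeve and Ata Kabán. Fast rates for a kNN classifier robust to unknown asymmetric label noise. In *Proceedings of the 36th International Conference on Machine Learning*, PMLR 97, pages 5401–5409, 2019. arXiv:1906.04542.

[5] Henry W. J. Reeve and Ata Kabán. Classification with unknown class-conditional label noise on non-compact feature spaces. In *Conference on Learning Theory*, 2019. arXiv:1902.05627.

## A Proof of Theorem 2

We bound the expected fraction of inaccurate estimates and apply Markov's inequality, a device used in [2].

Fix $i$. If $N(X_i)$ contains at least $k$ sample points, then $|\bar\eta_i-\eta(X_i)|\le b$ by (3). This always happens when $2k\ge n$. Otherwise, given $X_i$, the number $H$ of other sample points in $N(X_i)$ is binomial with $n-1$ trials and success probability at least $2k/n$. Since $1-k/n>1/2$, the computation in Lemma 1 gives
$$\mathbf P(H\le k-2)\le2^{k-2}(1-k/n)^{n-1}\le2^{k-1}e^{-k}\le\tfrac12e^{-k/4}\le\delta^2/8 .$$

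Call $i$ *inaccurate* if $|\hat\eta_i-\eta(X_i)|\ge w$. For $t=\sqrt{\log(4/\delta)/k}$, the right side of (5) is also $\delta^2/8$. Each index is thus inaccurate with probability at most $\delta^2/4$. By Markov's inequality, the fraction of inaccurate indices exceeds $\delta/3$ with probability at most $3\delta/4$.

Let $G=\{x:\eta(x)\le t_L\text{ or }\eta(x)\ge t_H\}$. By admissibility and Hoeffding's inequality, with probability at least $1-\delta/6$,
$$J(\tau)\le\mu(G)\le\frac1n\sum_{i=1}^n\mathbb I\{X_i\in G\}+\sqrt{\frac{\log(6/\delta)}{2n}} .$$
Every index with $X_i\in G$ is either inaccurate or counted in (6). The claim therefore holds except with probability $3\delta/4+\delta/6<\delta$. ∎

## B Conventions

**Measurability.** When $2k<n$, the radius of $N(x)$ is at most $r$ exactly when $\mathbf P(\rho(x,X)\le r)\ge2k/n$. This is a Borel condition on $x$ by Fubini's theorem, so the hits in Lemma 1 are measurable events.

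**Ties.** Atoms of $\mu$ and ties in distance are allowed, and sample points are counted with multiplicity. Any measurable tie-breaking rule based on the features may be used. If the rule also uses independent randomness, we condition on that randomness together with the features.

**Support.** If smoothness is assumed only on the support of $\mu$, or the extrema are taken there, replace $\mathcal X$ by the support. The proofs are unchanged.
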